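\documentclass[10pt]{article}
\usepackage[left=3.5cm,right=3.5cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}[theorem]{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The exact value of knowing the marginal survival function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a regression analysis of censored data gains from knowing the marginal survival function, and express the gain as a number of patients. We identify a constant $R$ such that the ranks of $cn$ patients can be turned into a sample of $n$ patients with known marginal survival, with vanishing error in total variation, when $c>R$, and cannot when $c<R$. The comparison therefore covers all bounded loss functions at once. It is exact for the proportional hazards model, the model with time-varying coefficients and the fully nonparametric model. Under proportional hazards, marginal survival improves on the partial likelihood estimator whenever the regression effect is not zero, but $R$ never exceeds the mean relative risk at entry divided by the mean relative risk of the survivors. For hazards that are regular in time, marginal survival cannot improve a rate of convergence, whatever the dimension of the covariates. With a changepoint it can be worth squaring the sample size.
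\end{abstract}

\section{Introduction}

The analysis of \citet{cox1972} uses survival times only through their order \citep{kp1973}. This is natural when the distribution of the time $T$ is left free, since an increasing transformation of time then changes nothing in the way $T$ depends on the covariate $Z$. For the regression coefficient, the cost of this freedom is well understood when the competitor is a parametric baseline hazard \citep{efron1977,oakes1977,jullum2019}.

What registries and life tables supply, however, is the marginal survival function $S(t)=P(T>t)$. \citet{duroux2016} asked whether knowing $S$ is of any value in a proportional or non-proportional hazards regression. They used $S$ to weight the partial likelihood score, as \citet{xu2000} had used the Kaplan-Meier estimator, and concluded that it brings no gain in efficiency under proportional hazards. The study of one estimator leaves open what the best use of $S$ would achieve. It also leaves open the many other targets of a regression analysis, such as a time-varying effect $\beta(t)$, its average, a measure of explained variation or a set of relevant covariates.

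Here we answer the question for all such targets together, by comparing experiments in the sense of \citet{lecam1986}. One analyst has $n$ patients and knows $S$. A second has $cn$ patients and only their ranks. We find the exact threshold $R$ for $c$ above which the second can manufacture a data set that is asymptotically indistinguishable from that of the first. Knowing $S$ is thus worth $(R-1)n$ patients. Under proportional hazards with $\beta\ne0$ and follow-up to time $\tau$, we show that
\begin{equation}\label{intro}
1<R\le \frac{\E[e^{\beta^\top Z}]}{\E[e^{\beta^\top Z}\mid T>\tau]},
\end{equation}
whatever the amount of independent censoring and the number of covariates. In a balanced two-arm trial with hazard ratio $2$, followed to the median of the better arm, no use of $S$ is worth more than $12.5\%$ additional patients.

Earlier work on marginal information concerns the asymptotic variance of a given parameter. \citet{brw1991} treated linear functionals with known marginals, \citet{klaassen1997} compared known and unknown marginals in the normal copula model, and \citet{huang2016} showed that subgroup survival probabilities improve estimation in the Cox model. The value of additional observations within one experiment was studied by \citet{lecam1974}, \citet{mammen1986} and \citet{wiklund2020}. Our lower bound on $c$ is a local information calculation of the classical kind. The difficulty is to attain it with one construction over an infinite-dimensional model. The usual route, through equivalence with a Gaussian experiment \citep{nussbaum1996}, requires smoothness \citep{brown1998}, whereas we allow any modulus of continuity in $Z$ and any covariate distribution. We instead attach the patients to artificial times, and then remove the resulting error by keeping a suitably balanced subsample. The first step rests on the conditional independence of induced order statistics \citep{bhattacharya1974,bugni2026}. The second borrows the idea of balancing from survey sampling \citep{deville2004}.

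Section \ref{Inference} describes the two experiments and defines $R$. In Section \ref{LS} we show that $S$ cannot improve rates of convergence, and we prove the main result, Theorem \ref{main}. Proportional hazards are studied in Section \ref{PH}. Section \ref{Illu} gives numerical values for two-arm trials and shows what happens at a changepoint.

\section{Inference with and without $S(t)$}\label{Inference}

The covariate $Z$ takes its values in a compact metric space $\mathcal Z$, and the censoring time $C$ is independent of $(T,Z)$. An analyst who knows $S$ can replace every time $t$ by $-\log S(t)$. We call this the marginal scale, and use it unless otherwise stated. The parameter is $\vartheta=(\mu,\lambda)$, where $\mu$ is the law of $Z$ and $\lambda(t|z)$ is the conditional hazard. With $\Lambda(t|z)=\int_0^t\lambda(u|z)du$, it satisfies
\begin{equation}\label{marg}
\int e^{-\Lambda(t|z)}\mu(dz)=e^{-t},\qquad t\ge0.
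\end{equation}
Every feature of the law of $(T,Z)$ that is unchanged by increasing transformations of time is a function of $\vartheta$. These features are the objects of inference. We make the following assumptions.
{\itshape
\begin{enumerate}[(A)]
\item (Regularity in time) The functions $\ell=\log\lambda$ and $\dot\ell=\partial\ell/\partial t$ are continuous on $[0,\infty)\times\mathcal Z$.
\item (Censoring) $C$ has a continuous hazard $\gamma$. Either all the hazards $\gamma$ considered are strictly positive, or $\gamma\equiv0$ throughout.
\item (Model) $\ell$ belongs to a linear space $\mathcal L$, which consists of the functions satisfying (A) that have one of the three forms
\[
\text{PH: }\ \ell_0(t)+\beta^\top z,\qquad \text{TV: }\ \ell_0(t)+\beta(t)^\top z,\qquad \text{NP: unrestricted.}
\]
In models PH and TV, $\mathcal Z\subset\R^d$ and $\mu$ is not carried by a hyperplane. Otherwise $\mu$ is arbitrary.
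\end{enumerate}}
Let $\mathcal M$ be the set of pairs $(\vartheta,\gamma)$, with the topology of weak convergence of $\mu$ and locally uniform convergence of $\ell$, $\dot\ell$ and $\gamma$.

\subsection{The two experiments}

Fix a horizon $\tau\in(0,\infty)$. The analyst who knows $S$ observes $n$ independent copies of $W=(X,\Delta,Z)$, where $X=\min(T,C,\tau)$ and the status $\Delta$ is $1$ for a failure, $0$ for a censoring before $\tau$ and $2$ for a survivor at $\tau$. The law $P_{\vartheta,\gamma}$ of $W$ lives on a compact space and is weakly continuous in $(\vartheta,\gamma)$. The law of $(X,\Delta)$ depends only on $\gamma$. We write $y(t)=\exp(-t-\int_0^t\gamma)$ for the probability of being at risk. Given $(X,\Delta)=(t,\delta)$, the density of $Z$ with respect to $\mu$ is
\[
k_\delta(t,z)=\lambda(t|z)^{I(\delta=1)}\exp\{t-\Lambda(t|z)\}.
\]
Its logarithmic derivative in $t$ defines
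\begin{equation}\label{s}
s(W)=I(\Delta=1)\dot\ell(X,Z)+1-\lambda(X|Z),\qquad \E[s\mid X,\Delta]=0.
\end{equation}

The second analyst has $N$ patients. Not knowing $S$, this analyst cannot tell exactly when $\tau$ is reached, and stops the study when the Nelson-Aalen estimator $\hat\Lambda$ of the marginal cumulative hazard reaches $\tau+N^{-1/4}$. The \emph{rank data} are the covariates, the statuses and the order in which patients fail or are censored. They determine the value of $\hat\Lambda$ at each exit, and do not depend on the time scale.

We say that $c\ge1$ is \emph{adequate} for a compact set $\K\subset\mathcal M$ if there are randomized maps from the rank data of $N=\lceil cn\rceil$ patients to $(\hat\gamma,W_1,\dots,W_n)$ such that, uniformly over $(\vartheta,\gamma)\in\K$,
\begin{equation}\label{adequate}
\sup_{[0,\tau]}|\hat\gamma-\gamma|\overset{P}{\longrightarrow}0,\qquad
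\E\,\TV\big\{\mathrm{Law}(W_1,\dots,W_n\mid\hat\gamma),\ P^n_{\vartheta,\hat\gamma}\big\}\longrightarrow0 .
\end{equation}
Here $\hat\gamma$ takes, for each $n$, finitely many values allowed by (B). The manufactured sample must follow the true $\vartheta$. Only the nuisance parameter $\gamma$ is replaced by an estimate. If (\ref{adequate}) holds, any rule that uses $S$ can be applied to this sample. For any loss in $[0,1]$, possibly depending on $n$, its risk is within $o(1)$ of an average of its risks with $S$ known, at the same $\vartheta$ and at censoring hazards tending to $\gamma$. We call $c$ adequate for an open set if it is adequate for each compact subset.

\subsection{The constant $R$}

Fix $P=P_{\vartheta,\gamma}$. Norms are those of the space $L^2_0(P)$ of centered square integrable functions. Define the martingales
\begin{align*}
M(t)&=I(X\le t,\Delta=1)-\Lambda(t\wedge X|Z),\\
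M^c(t)&=I(X\le t,\Delta=0)-\textstyle\int_0^{t\wedge X}\gamma(u)du .
\end{align*}
Let $\mathcal H$ be the set of $\mathcal C^2$ functions $\eta$ on $[0,\tau]$ with $\eta(0)=0$. The change of clock $\Lambda(t+\epsilon\eta(t)|z)$ has, at $\epsilon=0$, the score
\begin{equation}\label{D}
D\eta=\int_0^\tau(\eta'+\eta\dot\ell)\,dM=m_\eta+\eta s,\qquad m_\eta=I(\Delta=1)\eta'(X)-\eta(X),
\end{equation}
where $\eta s$ stands for $\eta(X)s(W)$. The two terms are orthogonal by (\ref{s}), and $\|m_\eta\|^2=\int_0^\tau\eta'^2y$. Since $s$ is bounded and $\sup\eta^2\le\|m_\eta\|^2\int_0^\tau 1/y$, the ratio $\|D\eta\|/\|m_\eta\|$ is bounded.

More generally, take $a$ continuous with $\int a\,d\mu=0$ and $b\in\mathcal L$ bounded. The perturbation $((1+\epsilon a)\mu,\lambda e^{\epsilon b})$, which need not satisfy (\ref{marg}), has score
\begin{equation}\label{g}
g=a(Z)+\int_0^\tau b(t,Z)\,dM(t).
\end{equation}
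Its marginal cumulative hazard is $t+\epsilon\eta_g(t)+O(\epsilon^2)$, locally in $\mathcal C^2$, where
\begin{equation}\label{etag}
\eta_g(t)=\E\Big[\int_0^tb(u,Z)\lambda(u|Z)du-a(Z)\ \Big|\ T>t\Big].
\end{equation}
Also $\E[g\mid X,\Delta]=m_{\eta_g}$, both sides being the score of the law of $(X,\Delta)$. Let $\U$ be the closure of the scores (\ref{g}). It contains every $D\eta$. The directions that leave the marginal unchanged form the space
\[
\T=\{g\in\U:\ \E[g\mid X,\Delta]=0\}.
\]
The functions $g-D\eta_g$ belong to $\T$. They are dense in $\T$, because $g\to g_0\in\T$ implies $m_{\eta_g}\to0$ and hence $D\eta_g\to0$. With $\Pi$ the orthogonal projection on $\T^\perp$, we define
\begin{equation}\label{R}
R(\vartheta,\gamma)=\sup_{\eta\in\mathcal H\setminus\{0\}}\frac{\|D\eta\|^2}{\dist(D\eta,\T)^2}
=\sup_{\eta\in\mathcal H\setminus\{0\}}\frac{\|m_\eta\|^2+\|\eta s\|^2}{\|m_\eta\|^2+\|\Pi(\eta s)\|^2}.
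\end{equation}
The two expressions agree because $m_\eta$ is orthogonal to $\T$ and to $\eta s$. In particular $1\le R<\infty$. The numerator is the information for moving the marginal by a change of clock. The denominator is the least information for moving it by the same amount within the model. Equivalently, $R$ is the smallest constant $c\ge1$ such that
\begin{equation}\label{angle}
\|g_0\|^2\le c\,\|g_0+D\eta\|^2\qquad\text{for all } g_0\in\T,\ \eta\in\mathcal H .
\end{equation}
Indeed (\ref{angle}) and $R\le c$ both say that $\langle g_0,D\eta\rangle^2\le(1-1/c)\|g_0\|^2\|D\eta\|^2$ for all $g_0$ and $\eta$. In model NP with $\gamma\equiv0$ we have $\Pi(\eta s)=0$, and (\ref{R}) is a one-dimensional Sturm-Liouville problem.

\begin{property}\label{one}
$R=1$ if and only if $\lambda=1$ on $[0,\tau]\times\operatorname{supp}\mu$, that is, if and only if there is no regression effect.
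\end{property}
\begin{proof}
If $\lambda=1$ then $s=0$ and $R=1$. If $R=1$, every $D\eta$ is orthogonal to $\T$. It is also orthogonal to $a(Z)$, so $0=\langle a-D\eta_a,D\eta_a\rangle=-\|D\eta_a\|^2$. Hence $\E[a(Z)\mid X,\Delta]=0$ for all $a$. This gives $k_1=1$, and so $\lambda=1$.
\end{proof}

\section{Large sample comparison of the two experiments}\label{LS}

We use three classical facts, for which see \citet[Section IV.1]{abgk1993}, \citet{bkrw1993} and \citet{hajek1960} respectively.

\begin{property}\label{classical}
(i) If the censoring hazards $\gamma_N$ are uniformly bounded on $[0,\tau+1]$, the process $\sqrt N\{t-\hat\Lambda(t)\}$ is bounded in probability and asymptotically equicontinuous there. If also $\gamma_N\to\gamma$ on $[0,\tau]$, it converges on $[0,\tau]$ to the centered Gaussian process $\B$ with covariance $\int_0^{t\wedge u}1/y$.

(ii) $L_0^2(P)$ is the orthogonal sum of the closures of $\{a(Z)\}$, $\{\int b\,dM\}$ and $\{\int b\,dM^c\}$, where $a(z)$ is continuous and centered and $b(t,z)$ is continuous.

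(iii) Consider $N'$ uniformly bounded vectors with mean $\bar u$ and empirical covariance tending to the identity. If $\bar u_J$ is the mean of a simple random sample of $n$ of them and $n/N'\to p\in(0,1)$, then $\sqrt{n/(1-p)}\,(\bar u_J-\bar u)$ is asymptotically standard normal.
\end{property}

We also need a rough preliminary estimate. Set aside $\lfloor N^{3/4}\rfloor$ patients as a \emph{pilot group}, and use each of the two groups only until its own Nelson-Aalen estimator reaches $\tau$. This happens at times $\tau+O_P(N^{-3/8})$, while the study ends at $\tau+N^{-1/4}+O_P(N^{-1/2})$. At a cost of $o(1)$ in total variation, we may therefore treat these two independent sets of ranks as available. We go on writing $N$ for the size of the main group.

In the pilot group, replace each time by the value of the group's Nelson-Aalen estimator, capped at $\tau$, and give status $2$ to the remaining patients. Compared with their true $W_i$, the times move by $o_P(1)$ and a fraction $o_P(1)$ of the statuses change. The sample space being compact, the empirical law of these triples is consistent for $P_{\vartheta,\gamma}$ in the bounded Lipschitz metric, uniformly on compact subsets of $\mathcal M$. Ignoring the covariates, a minimum distance fit over finer and finer finite nets gives an estimator $\hat\gamma$ that is uniformly consistent on $[0,\tau]$, over any compact set $\Gamma$ of hazards.

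\subsection{Matching and rates of convergence}

Let $\sigma=\inf\{t:\hat\Lambda(t)\ge\tau\}$, let $\mathcal F$ be generated by the times and statuses up to $\sigma$, without the covariates, and put $B_N(t)=\sqrt N\{t\wedge\sigma-\hat\Lambda(t\wedge\sigma)\}$. Given a hazard $\gamma'$ and $N'<N$, the \emph{matched sample} is built as follows.

Draw $N'$ independent artificial pairs $(X_i',\Delta_i')$ from the law of $(X,\Delta)$ under $\gamma'$. Cut $[0,\tau)$ into $\lceil N^{2/3}\rceil$ cells of equal length $h$. To each pair with $\Delta_i'\ne2$, assign a different patient who has the same status and whose exit time $t_i$ is such that $\hat\Lambda(t_i)$ lies in the cell of $X'_i$. To each pair with $\Delta_i'=2$, assign a different patient still at risk after $\sigma$, and put $t_i=\sigma$. The assignment ignores the covariates. Let $Z_i'$ be the covariate of the patient assigned to pair $i$. If there are not enough patients, the output is arbitrary. The triples $(X_i',\Delta'_i,Z_i')$ can be computed from the ranks, although the $t_i$ cannot.

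\begin{lemma}\label{match}
Let the true hazards $\gamma_N$ and the chosen hazards $\gamma'_N$ lie in a compact set of hazards satisfying (B), with $\sup_{[0,\tau]}|\gamma_N'-\gamma_N|\to0$, and let $N'/N\to\rho\in(0,1)$. Then the assignment succeeds with probability tending to one. In that case, given $\mathcal F$ and the artificial pairs, the $Z_i'$ are independent with densities $k_{\Delta_i'}(t_i,\cdot)$. Moreover
\begin{equation}\label{shift}
\max_i\big|\sqrt N(t_i-X_i')-B_N(X_i')\big|\overset{P}{\longrightarrow}0 .
\end{equation}
\end{lemma}

\begin{proof}
Consider intervals $J\subset[0,\tau+1]$ of length between $h/2$ and $2h$. Since $Nh$ is of order $N^{1/3}$, Bernstein's inequality applies simultaneously to those with endpoints on a grid of mesh $h/\log N$, and these approximate the others from inside and outside. So, uniformly in $J$ and $t\in J$, the numbers of failures and censorings in $J$ are
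\[
\{1+o_P(1)\}N|J|\,y_N(t)\qquad\text{and}\qquad \{1+o_P(1)\}N|J|\,y_N(t)\gamma_N(t).
\]
The number at risk is $\{1+o_P(1)\}Ny_N(t)$. Hence $\hat\Lambda$ increases by $\{1+o_P(1)\}|J|$ on $J$, with jumps of size $O_P(1/N)$. It follows that the inverse image of each cell under $\hat\Lambda$ is an interval of length $\{1+o_P(1)\}h$, at distance $O_P(N^{-1/2})$ from the cell, uniformly over cells. The numbers of artificial pairs in the cells obey the same formulas with $N'$ in place of $N$. The numbers of survivors are $\{1+o_P(1)\}Ny_N(\tau)$ and $\{1+o_P(1)\}N'y_N(\tau)$. Since $\rho<1$, there are enough patients of each kind in every cell.

The time $\sigma$ is a stopping time for the history of times and statuses. The likelihood of the data stopped at $\sigma$ therefore depends on the covariates only through a product over patients of the factors $\lambda(t|z)^{I(\delta=1)}e^{-\Lambda(t|z)}\mu(dz)$, where $(t,\delta)$ is the stopped time and status. This gives the conditional law. Finally, $\sqrt N(t_i-X'_i)=B_N(t_i)+O_P(\sqrt Nh)$ uniformly in $i$, and (\ref{shift}) follows from Property \ref{classical}(i).
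\end{proof}

Matching alone gives a result that is free of the dimension and of the form of the model.

\begin{theorem}\label{rates}
For each $n$, let $\Theta_n$ be any set of parameters satisfying (\ref{marg}), on any measurable covariate space $\mathcal Z_n$, with $|\ell|,|\dot\ell|\le K$ on $[0,\tau+1]\times\mathcal Z_n$. Let $\Gamma$ be a compact set of hazards satisfying (B), and let $c>1$. The ranks of $\lceil cn\rceil$ patients can be mapped to $(W_1,\dots,W_n)$ in such a way that, for each $\epsilon>0$, there is a constant $K_\epsilon$ for which
\[
\Pr\nolimits_{\vartheta,\gamma}\{(W_1,\dots,W_n)\in\mathcal E\}\le\epsilon+K_\epsilon\sup_{\gamma'\in\Gamma}P^n_{\vartheta,\gamma'}(\mathcal E)^{1/2}
\]
for all large $n$, all $(\vartheta,\gamma)\in\Theta_n\times\Gamma$ and all measurable $\mathcal E$.
\end{theorem}

\begin{proof}
Use the matched sample with $N'=n$ and $\gamma'=\hat\gamma$. By Lemma \ref{match} there is $x$ such that, for large $n$ and with probability at least $1-\epsilon$, the assignment succeeds and $\max_i|t_i-X_i'|\le xN^{-1/2}$. This holds uniformly in $\gamma$, and the probability does not involve $\vartheta$. Since $|\partial_t\log k_\delta|\le K_1=K+1+e^K$, on this event
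\[
\prod_{i=1}^n\int\frac{k_{\Delta_i'}(t_i,z)^2}{k_{\Delta'_i}(X_i',z)}\mu(dz)\le\big\{1+(e^{K_1x/\sqrt N}-1)^2\big\}^n\le e^{2K_1^2x^2}
\]
for large $n$. By the Cauchy-Schwarz inequality, the conditional probability of $\mathcal E$ is at most $e^{K_1^2x^2}$ times the square root of its probability under $P^n_{\vartheta,\hat\gamma}$ given the artificial pairs. Take expectations and apply Jensen's inequality.
\end{proof}

Take for $\mathcal E$ the event that a procedure fails, or that its error exceeds a large multiple of its rate. Whatever can be achieved over $\Theta_n\times\Gamma$ with probability tending to one, using $S$ and $n$ patients, can then be achieved from the ranks of $cn$ patients, for every $c>1$. This includes rates of convergence, consistent selection of covariates and consistent detection of an effect.

\subsection{Balancing}

The matched sample is still not correct in total variation, because by (\ref{shift}) its times carry a common error of order $N^{-1/2}$. This error cannot be estimated consistently. Its effect, however, is to inflate the variance of certain sample means, and a subsample can be chosen so as to cancel the inflation.

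Fix a compact $\K\subset\mathcal M$, a point $(\vartheta,\gamma)\in\K$ and $P=P_{\vartheta,\gamma}$. A sequence $(\vartheta_n,\gamma_n)$ in $\K$ is said to \emph{approach} $P$ if $P_{\vartheta_n,\gamma_n}\to P$ weakly. Each of its limit points has the same $\mu$ as $(\vartheta,\gamma)$, the same $\gamma$ on $[0,\tau]$ and the same $\ell$ on $[0,\tau]\times\operatorname{supp}\mu$. Writing $P_n=P_{\vartheta_n,\gamma}$, and $s_n$ for the function (\ref{s}) at $\vartheta_n$, we deduce that
\begin{equation}\label{approach}
\sup_{[0,\tau]}|\gamma_n-\gamma|\to0,\qquad P_n\to P\text{ weakly},\qquad P_n(s_n-s)^2\to0 .
\end{equation}
A continuous $v\in L_0^2(P)$ is called \emph{observable} if there are symmetric statistics $V_{N'}$ such that
\[
V_{N'}(W_1,\dots,W_{N'})=N'^{-1/2}\sum_{i=1}^{N'}\{v(W_i)-P_nv\}+o_P(1)
\]
under $P_n^{N'}$, for every approaching sequence and any sample sizes $N'=N'(n)\to\infty$. Observable functions form a linear space. They describe the part of the error that the model reveals. The next lemma is proved in the Appendix.

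\begin{lemma}\label{obs}
In each of the three models, the closure of the observable functions contains $\T^\perp$.
\end{lemma}

\begin{lemma}\label{balance}
Let $u=(v,v^*)$ be a vector of continuous functions, orthonormal in $L^2_0(P)$, whose first block $v$ is observable. Let $A$ be a matrix with $m$ columns and corresponding row blocks $A_1$, $A_2$. Suppose that $n/N'\to p\in(0,1)$ and
\begin{equation}\label{cond}
p\,\sup_{x\ne0}\frac{|x|^2+|Ax|^2}{|x|^2+|A_1x|^2}<1 .
\end{equation}
Along an approaching sequence, let $f_n$ be uniformly bounded, with $P_nf_n=0$ and $P_n|f_n-A^\top u|^2\to0$. Let $\xi\sim\mathcal N(0,I_m)$, replaced by $0$ when $|\xi|>\log N'$. Let $Q_n$ be the law of $N'$ observations that, given $\xi$, are independent with law $(1+N'^{-1/2}\xi^\top f_n)P_n$.

For each $\epsilon>0$ there is a rule for selecting $n$ of the observations, not depending on the approaching sequence or on $f_n$, such that under $Q_n$ the law of the selected sample is within $\epsilon+o(1)$ of $P^n_n$ in total variation.
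\end{lemma}

\begin{proof}
We start with a Gaussian calculation. Let $U$ be the sum of $A\xi$, with $\xi$ not truncated, and an independent standard normal vector. Its density with respect to the standard normal law is $L(U)=\E_\xi\exp(\xi^\top A^\top U-|A\xi|^2/2)$. Given its first block $V$, it is $\mathcal N(HV,\Sigma)$ for some matrix $H$, where
\[
\Sigma=\operatorname{diag}\big\{0,\ I+A_2(I+A_1^\top A_1)^{-1}A_2^\top\big\}.
\]
The largest eigenvalue of $\Sigma$ is at most the supremum in (\ref{cond}), so $I-p\Sigma$ is positive definite. Let $\omega(V,\cdot)$ be the density, with respect to the standard normal law, of
\[
\mathcal N\Big(-\sqrt{\tfrac{p}{1-p}}\,HV,\ \frac{I-p\Sigma}{1-p}\Big).
\]
If $\zeta$ has this law given $U$, then $\sqrt p\,U+\sqrt{1-p}\,\zeta$ is standard normal. In other words, when $U$ and $\zeta$ are instead independent standard normal vectors,
\begin{equation}\label{gauss}
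\E\big[L(U)\,\omega(V,\zeta)\ \big|\ \sqrt p\,U+\sqrt{1-p}\,\zeta\big]=1 .
\end{equation}

We now imitate this with the sample. For a set $J$ of $n$ indices, put $\zeta_J=\sqrt{n/(1-p)}\,(\bar u_J-\bar u)$, where $\bar u_J$ and $\bar u$ are the means of $u(W_i)$ over $J$ and over the whole sample. This contrast can be computed without knowing $P_nu$. Let $\omega_K=\omega\wedge K$ for a constant $K$, and let $V_{N'}$ be the vector of statistics attached to $v$. Select $J$ with probability proportional to $\omega_K(V_{N'},\zeta_J)$, and list its members in random order.

Write $\bar\omega_n$ for the average of these weights over all $J$, $L_n=dQ_n/dP_n^{N'}$ and $J_0=\{1,\dots,n\}$. From here on we work under $P_n^{N'}$. By symmetry, the density of the selected sample with respect to $P_n^n$ is
\[
\E[\Phi_n\mid W_1,\dots,W_n],\qquad \Phi_n=L_n\,\omega_K(V_{N'},\zeta_{J_0})/\bar\omega_n .
\]
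The vector $U_n=\sqrt{N'}(\bar u-P_nu)$ is asymptotically standard normal, and its first block is $V_{N'}+o_P(1)$. By Property \ref{classical}(iii), and because $\omega_K$ is bounded, continuous and at most $\omega$, we have $\bar\omega_n\le1+o_P(1)$. A Taylor expansion gives, uniformly for bounded $\xi$,
\[
\sum_i\log\{1+N'^{-1/2}\xi^\top f_n(W_i)\}=\xi^\top A^\top U_n-|A\xi|^2/2+o_P(1).
\]
Integrating over larger and larger balls gives $L_n\ge L(U_n)-o_P(1)$. Hence $\Phi_n\ge\Phi(U_n,\zeta_{J_0})-o_P(1)$, where $\Phi=(L\wedge K)\omega_K$ is bounded and continuous. Since $\Phi_n\ge0$, the total variation distance to be bounded is
\[
\E\big(1-\E[\Phi_n\mid W_1,\dots,W_n]\big)_+\le\E\big(1-\E[\Phi(U_n,\zeta_{J_0})\mid W_1,\dots,W_n]\big)_++o(1).
\]
The pair $(U_n,\zeta_{J_0})$ is a linear function, with convergent coefficients, of the normalized sums over $J_0$ and over its complement. These sums are independent and asymptotically standard normal, and the first is $\sqrt p\,U_n+\sqrt{1-p}\,\zeta_{J_0}+o_P(1)$. The right side therefore tends to
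\[
\E\big(1-\E[\Phi(U,\zeta)\mid\sqrt p\,U+\sqrt{1-p}\,\zeta]\big)_+=1-\E\,\Phi(U,\zeta),
\]
by (\ref{gauss}). By monotone convergence this is less than $\epsilon$ when $K$ is large.
\end{proof}

\subsection{The exact ratio of sample sizes}

\begin{theorem}\label{main}
Assume (A), (B) and (C), in any of the models PH, TV and NP.
\begin{enumerate}[(i)]
\item If $\K\subset\mathcal M$ is compact and $c>R(\vartheta,\gamma)$ on $\K$, then $c$ is adequate for $\K$.
\item If $\mathcal O\subset\mathcal M$ is open and $c$ is adequate for $\mathcal O$, then $c\ge R(\vartheta,\gamma)$ on $\mathcal O$.
\end{enumerate}
Thus the infimum of the adequate ratios for a nonempty open set $\mathcal O$ is exactly $\sup_{\mathcal O}R$.
\end{theorem}

\begin{proof}[Proof of (i)]
Fix $\epsilon>0$ and $(\vartheta,\gamma)\in\K$. We first construct maps that work along every sequence approaching $P=P_{\vartheta,\gamma}$. Choose $\rho<1$ with $\rho c>R(\vartheta,\gamma)$. Put $N'=\lfloor\rho N\rfloor$ and $p=1/(\rho c)$, and form the matched sample with $\gamma'=\gamma$.

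Let $\eta_j\in\mathcal H$ be such that the $\eta_j'$ are the orthonormal polynomials for the weight $y$ on $[0,\tau]$. We can write $\B=\sum_j\xi_j\eta_j$ with independent standard normal $\xi_j$, the series converging uniformly almost surely \citep{ito1968}. By Property \ref{classical}(i) and Skorokhod's representation, the $\xi_j$ can be constructed from $B_N$ and independent randomness so that $\sup_{[0,\tau]}|B_N-\B|=o_P(1)$. They are independent of the artificial pairs, and conditioning on them does not change the conditional law in Lemma \ref{match}. Compactness of $\K$ makes the functions $\partial_t\log k_\delta$ uniformly bounded and equicontinuous on $[0,\tau+1]\times\mathcal Z$. So, under $(\vartheta_n,\gamma_n)$ and uniformly in $i$ and $z$, (\ref{shift}) gives
\[
\frac{k_{\Delta_i'}(t_i,z)}{k_{\Delta_i'}(X_i',z)}=1+N^{-1/2}\big\{\B(X_i')\,s_n(X'_i,\Delta'_i,z)+o_P(1)\big\}.
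\]
Put $\xi=(\xi_1,\dots,\xi_m)^\top$ and $f_n=\sqrt\rho\,(\eta_1s_n,\dots,\eta_ms_n)^\top$. By (\ref{s}), the law $(1+N'^{-1/2}\xi^\top f_n)P_n$ gives $(X,\Delta)$ the distribution of the artificial pairs. Compare its conditional densities of $Z$ with the densities $k_{\Delta'_i}(t_i,\cdot)$. The sum over $i$ of their squared Hellinger distances is at most
\[
K_0\sup_{[0,\tau]}\Big|\B-\sum_{j\le m}\xi_j\eta_j\Big|^2+o_P(1),
\]
where $K_0$ depends only on $\K$ and $\tau$. Squared Hellinger distance is subadditive over products. We can therefore fix $m$ so that the law of the matched sample is within $\epsilon+o(1)$, in total variation, of the law $Q_n$ of Lemma \ref{balance}.

Take an orthonormal vector $v$ of observable functions, and let $\Pi_v$ be the projection on its span. Complete it to an orthonormal basis $u$ of the span of $v,\eta_1s,\dots,\eta_ms$, and define $A$ by $A^\top u=\sqrt\rho\,(\eta_1s,\dots,\eta_ms)^\top$ in $L_0^2(P)$. All these functions are continuous, so (\ref{approach}) gives $P_n|f_n-A^\top u|^2\to0$. For $\eta=\sum_{j\le m}x_j\eta_j$,
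\[
\frac{|x|^2+|Ax|^2}{|x|^2+|A_1x|^2}=\frac{\|m_\eta\|^2+\rho\|\eta s\|^2}{\|m_\eta\|^2+\rho\|\Pi_v(\eta s)\|^2}\le\frac{\|m_\eta\|^2+\|\eta s\|^2}{\|m_\eta\|^2+\|\Pi_v(\eta s)\|^2}.
\]
Since $m$ is finite, Lemma \ref{obs} lets us choose $v$ with $\|\Pi_v(\eta s)\|^2\ge\|\Pi(\eta s)\|^2-\delta|x|^2$, for any given $\delta>0$. By (\ref{R}) and $pR<1$, condition (\ref{cond}) holds for small $\delta$. Lemma \ref{balance} now yields $n$ observations whose law is within $2\epsilon+o(1)$ of $P^n_{\vartheta_n,\gamma}$.

The maps just built are the same for all approaching sequences. Hence $P$ has a weak neighborhood with the following property: for all large $n$ and all $(\vartheta',\gamma')\in\K$ whose law is in the neighborhood, the output is within $3\epsilon$ of $P^n_{\vartheta',\gamma}$ and $\sup_{[0,\tau]}|\gamma'-\gamma|\le\epsilon$. Otherwise we could extract an approaching sequence that violates one of the bounds already proved. Finitely many such neighborhoods cover the compact set $\{P_{\vartheta,\gamma}:(\vartheta,\gamma)\in\K\}$. The cover has a positive Lebesgue number, so the pilot group selects a member containing the true law, with probability tending to one uniformly. Apply the maps of that member to the main group, which is independent of the pilot group, and report its hazard as $\hat\gamma$. Letting $\epsilon$ decrease to zero slowly enough gives (\ref{adequate}).
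\end{proof}

\begin{proof}[Proof of (ii)]
Fix $(\vartheta,\gamma)\in\mathcal O$, a score $g$ as in (\ref{g}), and $\eta\in\mathcal H$ extended to a $\mathcal C^2$ function with bounded support. Put $\epsilon=n^{-1/2}$. Let $\vartheta_\epsilon$ be the perturbation $((1+\epsilon a)\mu,\lambda e^{\epsilon b})$, transferred to its own marginal scale. Each of the models is stable under this transfer, and $\vartheta_\epsilon\to\vartheta$. The log hazard of $\vartheta_\epsilon$ is $\ell+\epsilon(b-\eta_g'-\eta_g\dot\ell)+o(\epsilon)$, locally uniformly. Hence, with $\tilde g=g-D\eta_g$,
\begin{equation}\label{LR}
dP_{\vartheta_\epsilon,\gamma'}/dP_{\vartheta,\gamma'}=1+\epsilon\tilde g+o(\epsilon)
\end{equation}
uniformly, and the ratio does not depend on $\gamma'$. Let $\varphi_\epsilon(t)=t+\epsilon\eta(t)$, and let $\gamma_\epsilon$ be the hazard of $\varphi_\epsilon(C)$ when $C$ has hazard $\gamma$. For large $n$, the points $(\vartheta_\epsilon,\gamma_\epsilon)$ and their limit $(\vartheta,\gamma)$ form a compact subset of $\mathcal O$. We compare Hellinger affinities between $(\vartheta,\gamma)$ and $(\vartheta_\epsilon,\gamma_\epsilon)$ before and after applying the maps in (\ref{adequate}).

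Under $(\vartheta_\epsilon,\gamma_\epsilon)$, apply $\varphi_\epsilon^{-1}$ to all times. The rank data are unchanged, the censoring hazard becomes $\gamma$, and the score becomes $\tilde g+D\eta$. For any $\delta>0$, with probability tending to one under both hypotheses, the rank data are one and the same function of the data censored at $\tau+\delta$. Letting $\delta\to0$, we see that the affinity between the two laws of the rank data is at least
\[
\exp(-c\|\tilde g+D\eta\|^2/8)-o(1).
\]
Let $\pi_0$ and $\pi_1$ be the two laws of $\hat\gamma$. By (\ref{adequate}), the affinity between the two laws of the output is
\[
\sum_{\gamma'}\sqrt{\pi_0(\gamma')\pi_1(\gamma')}\ \Big(\int\sqrt{dP_{\vartheta,\gamma'}\,dP_{\vartheta_\epsilon,\gamma'}}\Big)^n+o(1)\le\exp(-\|\tilde g\|^2/8)+o(1).
\]
The inequality uses (\ref{LR}), the consistency of $\hat\gamma$ and the Cauchy-Schwarz inequality. A randomized map cannot decrease the affinity, so $\|\tilde g\|^2\le c\|\tilde g+D\eta\|^2$. The functions $\tilde g$ are dense in $\T$. Hence (\ref{angle}) holds and $c\ge R$.
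\end{proof}

The proof of (ii) bounds the information in the transformed times themselves. Its conclusion therefore also holds for an analyst who sees the exact times but does not know $S$.

\section{The gain under proportional hazards}\label{PH}

When the true hazards are proportional, $R$ has simple bounds, whichever of the three models is assumed. Let $\lambda(t|z)=\lambda_0(t)r(z)$, and let
\[
w(t)=\Var[r(Z)\mid T>t]\,\big/\,\E[r(Z)\mid T>t]^2
\]
be the squared coefficient of variation of the relative risk among survivors.

\begin{theorem}\label{bound}
If $\lambda(t|z)=\lambda_0(t)r(z)$, then for every censoring hazard $\gamma$,
\[
R(\vartheta,\gamma)\le\min\Big\{\frac{\E[r(Z)]}{\E[r(Z)\mid T>\tau]},\ \big(1+2\sup_{[0,\tau]}w\big)^2\Big\}.
\]
As $\tau\to0$, both $R$ and the first bound equal $1+w(0)\tau+o(\tau)$.
\end{theorem}

\begin{proof}
By (\ref{marg}), $\E[\lambda(t|Z)\mid T>t]=1$, so $1/\lambda_0(t)=\E[r(Z)\mid T>t]$. By (\ref{s}) with $\Delta=1$,
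\[
\dot\ell=\lambda_0'/\lambda_0=\E[\lambda(t|Z)^2\mid T>t]-1=w(t).
\]
The first bound is therefore $\exp\int_0^\tau w$. Fix $\eta\in\mathcal H$ and put
\[
I_0(t)=\int_0^t\eta'^2y,\qquad I_1(t)=\int_0^t(\eta'+w\eta)^2y .
\]
These are $\|m_\eta\|^2$ and $\|D\eta\|^2$ for the horizon $t$. By (\ref{R}), it is enough to bound $I_1(\tau)/I_0(\tau)$. Apply (\ref{D}) at the horizon $t$, and keep only the contribution of the survivors to $\|\eta s\|^2$. This gives
\begin{equation}\label{surv}
I_1(t)-I_0(t)\ge y(t)\eta(t)^2w(t).
\end{equation}
Let $q(t)=(1+\epsilon)\exp\int_0^tw$ with $\epsilon>0$, and $\Psi=I_1/q-I_0$. For $q>1$ and all real $x$, $b$, we have $(x+b)^2/q-x^2\le b^2/(q-1)$. Together with (\ref{surv}), this yields
\[
\Psi'\le\frac{yw^2\eta^2}{q-1}-\frac{wI_1}{q}\le\frac{w(I_1-I_0)}{q-1}-\frac{wI_1}{q}=\frac{w}{q-1}\,\Psi .
\]
Since $\Psi(0)=0$, Gronwall's lemma gives $\Psi\le0$. Letting $\epsilon\to0$ proves the first bound.

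Next, $y\le-y'$, so $\int_0^\tau\eta^2y\le2\int_0^\tau\eta\eta'y$, and hence $\int_0^\tau\eta^2y\le4I_0(\tau)$. The triangle inequality gives the second bound.

For the last statement we may assume $w(0)>0$. Take $a=\lambda(0|\cdot)-1$, for which $\|a\|^2=\eta_a'(0)=w(0)$. Then (\ref{angle}), with $g_0=a-D\eta_a$ and $\eta=\eta_a$, gives $R\ge1+\|m_{\eta_a}\|^2/\|a\|^2=1+w(0)\tau+o(\tau)$. This matches the first bound.
\end{proof}

Property \ref{one} and Theorem \ref{bound} prove (\ref{intro}). Part of the gain goes to the regression coefficient itself. So although the weighted estimator of \citet{duroux2016} gains nothing under proportional hazards, this is not true of every use of $S$.

\begin{property}\label{beta}
In model PH with $\beta\ne0$, there is an estimator using $S$ whose asymptotic covariance matrix is that of the partial likelihood estimator $\hat\beta_{PL}$ minus a nonzero nonnegative definite matrix.
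\end{property}

\begin{proof}
Let $e(t)=\E[Z\mid T=t]$, $g=\int_0^\tau\{Z-e(t)\}dM(t)$ and $\Omega=\E[gg^\top]$. The influence function of $\hat\beta_{PL}$ is $\Omega^{-1}g$ \citep{ag1982}. That of $\hat\Lambda(\tau)$ is $m_\eta$ with $\eta'=1/y$, and has variance $\kappa=\int_0^\tau1/y$. By (\ref{etag}),
\[
\chi:=\E[g\,m_\eta]=\eta_g(\tau)=\int_0^\tau\{e(\tau)-e(t)\}\frac{\lambda_0(t)}{\lambda_0(\tau)}\,dt .
\]
Now $\beta^\top e'(t)=-\lambda_0(t)\Cov(\beta^\top Z,e^{\beta^\top Z}\mid T=t)<0$, so $\chi\ne0$. Risk set averages give consistent estimators of $e$, $y$ and $1/\lambda_0$, and of $\Omega$, $\kappa$ and $\chi$. The estimator $\hat\beta_{PL}-\hat\Omega^{-1}\hat\chi\{\hat\Lambda(\tau)-\tau\}/\hat\kappa$ has asymptotic covariance $\Omega^{-1}-\Omega^{-1}\chi\chi^\top\Omega^{-1}/\kappa$.
\end{proof}

\section{An illustration on two-arm trials}\label{Illu}

Let $Z$ take the values $0$ and $1$ with equal probability. Suppose first that the hazard ratio is a constant $\theta>1$, and let $x$ be the survival probability of the better arm at the end of the study. The first bound in Theorem \ref{bound} is $(1+\theta)(x+x^\theta)/\{2(x+\theta x^\theta)\}$. Table \ref{tab} shows that, for moderate effects, perfect knowledge of $S$ replaces only a small fraction of the sample.

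\begin{table}[!h]
\centering
\caption{Upper bound on $R$ in a balanced two-arm trial, rounded upward. It holds for every censoring hazard satisfying (B).}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Hazard ratio & $x=0.75$ & $x=0.5$ & $x=0.25$\\
\hline
1.5 & 1.015 & 1.036 & 1.072\\
2 & 1.050 & 1.125 & 1.250\\
3 & 1.163 & 1.429 & 1.790\\
\hline
\end{tabular}
\end{table}

The picture is different for changepoint models, such as those in the simulations of \citet{duroux2016}. These violate (A), and they show that some regularity in time is needed in Theorems \ref{rates} and \ref{main}.

\begin{property}\label{jump}
Let $\gamma\equiv0$, and let the hazard on the original scale be $\exp\{\beta_1zI(t<t_0)\}$, with $\beta_1\ne0$ and $0<-\log S(t_0)<\tau$. If $N=o(n^2)$, there are changepoints $t_n\to t_0$ that can be distinguished from $t_0$, with errors tending to zero, from $n$ observations on the marginal scale, while the total variation distance between the two laws of the ranks of $N$ patients tends to zero.
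\end{property}

\begin{proof}
Choose $\epsilon_n\to0$ with $n\epsilon_n\to\infty$ and $N\epsilon_n^2\to0$, and put $t_n=(1+\epsilon_n)t_0$. Dividing times by $1+\epsilon_n$ leaves the ranks unchanged, brings the changepoint back to $t_0$ and multiplies the hazard by $1+\epsilon_n$. The squared Hellinger distance per patient is then $O(\epsilon_n^2)$, which proves the statement about ranks. On the marginal scale the two changepoints are at a distance of order $\epsilon_n$. The number of failures between them tends to infinity in probability. Among these failures, the log odds of $Z=1$ differ by $\beta_1+o(1)$ between the two hypotheses, so the proportion with $Z=1$ gives a consistent test.
\end{proof}

\section{Discussion}

For hazards that are regular in time, knowing the marginal survival function is worth a fixed proportion $R-1$ of the sample. No decision problem with bounded loss gains more than this, and no smaller proportion allows the experiment with known $S$ to be reproduced. Under proportional hazards the gain is controlled by the selection that takes place among survivors during follow-up. This explains why it is small in ordinary trials, although it is zero only in the absence of an effect.

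The results concern features of the model that do not depend on the time scale. For absolute risk at a given calendar time, $S$ can be worth much more. We have also used a finite horizon, covariates fixed at entry, and censoring that is independent of the covariates. Without the last assumption the Nelson-Aalen estimator no longer estimates the marginal scale, and the matching step would have to be redesigned. We have not determined the exact ratio in that case.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{obs}]
The space $\T^\perp$ is the closed span of $\U^\perp$ and the centered continuous functions of $(X,\Delta)$. These functions have mean zero under every $P_n$, so they are observable. The same is true of $\int b\,dM^c$ for continuous $b$, because every $P_n$ has censoring hazard $\gamma$. By Property \ref{classical}(ii), this settles model NP.

In the other two models it remains to treat $v=\int_0^\tau b^\perp dM$, where $b$ is continuous and $b^\perp$ is its projection on the orthogonal complement of $\mathcal L$ for the measure $y(t)k_1(t,z)\mu(dz)dt$ on $[0,\tau]\times\mathcal Z$. With $e(t)=\E[Z\mid T=t]$, this projection is the continuous function
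\[
b^\perp(t,z)=b(t,z)-\E[b(t,Z)\mid T=t]-\alpha(t)^\top\{z-e(t)\}.
\]
In model TV, $\alpha(t)=\Var(Z\mid T=t)^{-1}\Cov(Z,b\mid T=t)$. In model PH, $\alpha$ is the constant $\Omega^{-1}\int_0^\tau\Cov(Z,b\mid T=t)y(t)dt$, where $\Omega=\int_0^\tau\Var(Z\mid T=t)y(t)dt$.

Since $\mu$ is not carried by a hyperplane, along an approaching sequence $\beta_n\to\beta$ and $\lambda_n\to\lambda$ uniformly for $t\le\tau$. Let $M_n$ be the martingale $M$ computed at $\vartheta_n$. Then $\int b^\perp dM_n$ is centered under $P_n$ and converges uniformly to $v$. It is therefore enough to find a statistic that equals
\[
G_n=N'^{-1/2}\sum_i\int_0^\tau b^\perp(t,Z_i)\,dM_{n,i}(t)
\]
up to $o_P(1)$. It need not be symmetric, since its median over all permutations of the sample has the same property. Write $E_b(x,t)$ and $E_Z(x,t)$ for the averages of $b(t,Z_j)$ and $Z_j$ over the risk set at $t$, with weights $\exp(x^\top Z_j)$. These averages, and their derivatives in $x$, converge in probability to their counterparts under $P$, uniformly for $t\le\tau$ and bounded $x$.

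In model PH, take the sum of residuals \citep{schoenfeld1980}
\[
N'^{-1/2}\sum_{i:\Delta_i=1}\{b(X_i,Z_i)-E_b(\hat\beta_{PL},X_i)\}.
\]
With $\beta_n$ in place of $\hat\beta_{PL}$ this is a martingale integral, and by Lenglart's inequality $E_b$ can be replaced in it by $\E[b\mid T=t]$. The substitution of $\hat\beta_{PL}$ adds $-\sqrt{N'}\,\alpha^\top\Omega(\hat\beta_{PL}-\beta_n)+o_P(1)$. The usual expansion of the concave log partial likelihood \citep{ag1982} gives
\[
\sqrt{N'}\,\Omega(\hat\beta_{PL}-\beta_n)=N'^{-1/2}\sum_i\int_0^\tau\{Z_i-e(t)\}dM_{n,i}(t)+o_P(1).
\]
The total is $G_n+o_P(1)$.

In model TV, first estimate $\beta_n(\cdot)$ from $N_1=\lfloor N'^{9/10}\rfloor$ of the observations. Cut $[0,\tau]$ into $\lceil N_1^{1/3}\rceil$ equal intervals. On an interval $J$ with left endpoint $t_J$, let $\hat\beta$ solve $E_Z(\hat\beta,t_J)=\bar Z_J$, where $\bar Z_J$ is the mean covariate of the failures in $J$. Under $\vartheta_n$, the functions $\beta_n(t)$ and $e_n(t)=\E[Z\mid T=t]$ are uniformly Lipschitz. By Hoeffding's inequality, both $\bar Z_J$ and $E_Z(\beta_n(t_J),t_J)$ are within $O_P(N_1^{-1/3}\log N_1)$ of $e_n(t_J)$, uniformly in $J$. With probability tending to one, the Jacobian of $E_Z(\cdot,t_J)$ is uniformly positive definite on bounded sets. So the solutions exist, and
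\[
\sup_{[0,\tau]}|\hat\beta-\beta_n|=O_P(N_1^{-1/3}\log N_1)=o_P(N'^{-1/4}).
\]
Among the remaining observations, let $\hat b(t,z)$ be the residual from the least squares regression of $b(t,z)$ on $(1,z)$ over the risk set at $t$, with weights $\exp\{\hat\beta(t)^\top Z_j\}$. It is predictable and converges uniformly in probability to $b^\perp$. Consider $N'^{-1/2}\sum_{i:\Delta_i=1}\hat b(X_i,Z_i)$, summed over these observations. By Lenglart's inequality, its martingale part is $G_n+o_P(1)$. Its compensator is
\[
N'^{-1/2}\int_0^\tau\sum_{j:X_j\ge t}\hat b(t,Z_j)\,e^{\hat\beta(t)^\top Z_j}\,e^{\{\beta_n(t)-\hat\beta(t)\}^\top Z_j}\,e^{\ell_{0,n}(t)}\,dt .
\]
The normal equations cancel the constant and linear terms in the expansion of the second exponential. The compensator is thus $O_P(N'^{1/2}\sup|\hat\beta-\beta_n|^2)=o_P(1)$.
\end{proof}

\end{document}
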